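# Lower Bounds on Precision Loss in the Black-Box Inversion of Multi-Variate Queue-Length Generating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuk and Kirszenblat compute the joint queue-length distribution of the $K$-level non-preemptive M/M/$c$ queue by inverting a generating function in $d=K-1$ variables with a mixture of $M$ fast Fourier transforms of size $N^d$. We study how far this inversion can be improved by deterministic algorithms, possibly adaptive and non-linear, that see only function values of absolute accuracy $\varepsilon$. The error is the worst case over distributions with a geometric total queue length, and $\varepsilon\to0$ with the number of sample points fixed. Points are counted together with their complex conjugates.

With its contours suitably scaled, the mixture loses at most the fraction $\kappa/(M+\kappa)$ of the available digits, where $\kappa=d(1-1/N)$. We prove that every algorithm with as many points loses at least $\max\{0.97,\,1-0.6/d\}$ times this fraction, even if it computes only the far corner of the array. For $K\le3$ it loses the whole fraction.

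If only the entries of total degree at most $D$ are wanted, the minimax error with $L\binom{D+d-1}{d-1}$ points, for an integer $L>D$, has exact order $\varepsilon^{L/(L+D)}$. For this task the mixture uses more points than necessary, by a factor that tends to $(K-2)!$ as $D\to\infty$.

*MSC:* 65D25, 65Y20, 41A20, 60K25.

## 1. Introduction

The subject of this paper is the accuracy with which a joint queue-length distribution can be recovered from finitely many inexact values of its probability generating function (PGF). Zuk and Kirszenblat [15] derived the PGF of the non-preemptive Markovian priority queue with $K$ levels, and inverted it by combining fast Fourier transforms (FFTs) on $M$ contours. They estimate that this mixture is about $M^{K-2}$ times cheaper than one larger FFT of comparable accuracy. Their error analysis is univariate: a transform of size $n$ retains the fraction $n/(n+D)$ of the working digits for queue lengths up to $D$. We ask whether other sample points, or another way of combining the values, could produce a further saving of this kind.

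FFT evaluation of Taylor coefficients goes back to Lyness and Sande [10], and the use of several radii to Fornberg [7]. Queueing applications were developed by Daigle [5] and by Abate and Whitt [1], and in several variables by Choudhury, Lucantoni and Whitt [4]. Bornemann [2] optimized the contour radius. He also discusses the optimality of the trapezoidal rule as a quadrature on a given circle. A recent multi-variate bound on aliasing and evaluation errors appears in [12]. These studies concern circular contours, and do not bound the error of an arbitrary algorithm from below.

The closest lower bounds are algebraic. The number of exact evaluations needed to extract a coefficient from a polynomial of known degree is a Waring rank (Pratt [13, Theorem 6]). The ranks of monomials were found by Ranestad and Schreyer [14] for equal exponents and by Carlini, Catalisano and Geramita [3] in general. Fang and Zeng [6] apply them to the evaluation of mixed derivatives. It follows from [3] that the mixture has the fewest points among rules with its degree of polynomial exactness.

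This does not settle the numerical question. An algorithm need not cancel any aliasing term exactly, and its points may cluster on several scales that depend on the precision. Indeed, with exact data, $N^{K-1}$ points already give $N^{K-1}$ coefficients to arbitrary accuracy. A lower bound must therefore weigh approximate cancellation against the amplification of errors, uniformly in the positions of the points. We know of no earlier multi-variate bound of this kind that is sharp or nearly so.

Throughout, $d=K-1\ge1$ and $r<1$ is the total traffic intensity. For $m\in\mathbb N_0^d$ and $z\in\mathbb C^d$ we write $|m|=\sum_i m_i$, $z^m=\prod_i z_i^{m_i}$ and $\|z\|=\max_i|z_i|$. The number of multi-indices of degree $j$ is
$$Q_j=\binom{j+d-1}{d-1}.$$
Matrices carry the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

Section 2 formulates the problem and states the two theorems. Section 3 proves the upper bounds. Section 4 derives the lower bounds from an inequality for rational matrix functions, which is our main tool. Section 5 applies the theorems to the parameters used in [15], and Section 6 concludes. The Appendices contain the proofs of the matrix inequality and of two auxiliary facts.

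## 2. Inversion Problem

Let $P(\ell,m)$ be the probability, given that all servers are busy, that $\ell$ clients of the highest priority are waiting and that the other queue lengths are $m\in\mathbb N_0^d$. The method of [15] inverts $G_\ell(z)=\sum_mP(\ell,m)z^m$ separately for each $\ell$. The total queue length equals $j$ with probability $(1-r)r^j$. Hence
$$f(z)=\frac{G_\ell(z/r)}{(1-r)r^\ell}$$
belongs to the class
$$\mathcal F=\Big\{f=\sum_m f_mz^m:\ f_m\ge0,\ \ \sum_{|m|=j}f_m\le1\text{ for all }j\Big\}.$$
The coefficient $f_m$ is the probability of the composition $(\ell,m)$ given the total queue length.

Conversely, for $\ell\ge1$, every member of $\mathcal F$ arises in this way from a distribution with the same geometric total. It suffices to place the unused mass of each total on a state with no highest-priority clients. Thus $\mathcal F$ records exactly what the geometric law says about such a $G_\ell$.

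An *algorithm* queries finitely many points $z$ with $\|z\|<1$. For each it receives a complex number $\tilde f(z)$ with $|\tilde f(z)-f(z)|\le\varepsilon$. It then estimates $f_t$ for every $t$ in a finite target set $\mathcal T$. The algorithm is deterministic. It may depend on $\varepsilon$, choose points adaptively, and process the answers in any way in exact arithmetic.

Because $f(\bar z)=\overline{f(z)}$, a query also reveals the value at the conjugate point. We define the *cost* as the size of the set consisting of the queried points and their conjugates. For the grids of [15] this is just the number of grid points.

Let $\mathcal E(n,\varepsilon;\mathcal T)$ be the infimum, over algorithms of cost at most $n$, of the largest error over $f\in\mathcal F$, admissible answers and $t\in\mathcal T$. An error of order $\varepsilon^{1-\lambda}$ means that the fraction $\lambda$ of the digits is lost as $\varepsilon\to0$. We always assume $0<\varepsilon<1$ and $n\ge1$.

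The first target is the array computed in [15]. For $N\ge2$ put
$$\mathcal B=\{0,\dots,N-1\}^d,\qquad k=(N-1,\dots,N-1),\qquad \kappa=|k|/N .$$

**Theorem 1 (Full array).** *Write $n=MN^d$.*

*(a) If $M$ is an integer, then a mixture of $M$ FFTs gives*
$$\mathcal E(n,\varepsilon;\mathcal B)\le(1+2^d)\,\varepsilon^{1-\kappa/(M+\kappa)}.$$

*(b) Let $\vartheta=\max\{0.97,\,1-0.6/d\}$. There is $C_1>0$, depending only on $d$, such that for every $n$,*
$$\mathcal E(n,\varepsilon;\mathcal B)\ge\mathcal E(n,\varepsilon;\{k\})\ge C_1\,(nN^3)^{-d}\,\varepsilon^{1-\vartheta\kappa/(M+\kappa)}.$$

*(c) If $d\le2$, there is $C_2>0$, independent of $\varepsilon$, such that*
$$\mathcal E(n,\varepsilon;\{k\})\ge C_2\,\varepsilon^{1-\kappa/(M+\kappa)}.$$

The second target is $\mathcal S=\{m:|m|\le D\}$, with $D\ge1$. The states $(\ell,m)$ with $m\notin\mathcal S$ have total probability at most $r^{D+1}$.

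**Theorem 2 (Bounded total queue length).** *For every $n$ there is $C_3>0$, depending only on $n$, $d$ and $D$, such that*
$$\mathcal E(n,\varepsilon;\mathcal S)\ge C_3\,\varepsilon^{n/(n+DQ_D)}.$$
*If $n=LQ_D$ for an integer $L>D$, then also*
$$\mathcal E(n,\varepsilon;\mathcal S)\le C_4\,\varepsilon^{n/(n+DQ_D)}=C_4\,\varepsilon^{L/(L+D)},$$
*where $C_4$ depends only on $d$ and $D$.*

## 3. FFT Methods

### 3.1. Mixture of Contours

We extend the error analysis of [15] to $d$ variables. Take spread factors $\varsigma_1,\dots,\varsigma_M$ with $0<|\varsigma_i|\le1$ and distinct $N$-th powers. Let the weights $\alpha_i$ solve Fornberg's equations
$$\sum_i\alpha_i\varsigma_i^{Nl}=\delta_{l0},\qquad 0\le l<M.$$
For $0<\xi<1$ and $a\in\mathcal B$, the mixture estimate is
$$\hat f_a=\sum_{i=1}^M\frac{\alpha_i}{N^d}\sum_{\omega}(\varsigma_i\xi\omega)^{-a}\,\tilde f(\varsigma_i\xi\omega),$$
where $\omega$ runs over the $d$-tuples of $N$-th roots of unity. With exact data this equals
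$$\sum_{b\in\mathbb N_0^d}f_{a+Nb}\sum_i\alpha_i(\varsigma_i\xi)^{N|b|}.$$
The terms with $0<|b|<M$ vanish, and $\sum_{|b|=l}f_{a+Nb}\le1$ for each $l$. With $\varsigma=\min_i|\varsigma_i|$, it follows that
$$|\hat f_a-f_a|\le\Big(\sum_i|\alpha_i|\Big)\Big[\frac{\xi^{MN}}{1-\xi^N}+\frac{\varepsilon}{(\varsigma\xi)^{|a|}}\Big].\tag{1}$$

Since $|a|\le\kappa N$, the choice $\xi^N=\frac12\varepsilon^{1/(M+\kappa)}$ bounds the error by
$$\Big(\sum_i|\alpha_i|\Big)\big(1+2^\kappa\varsigma^{-\kappa N}\big)\,\varepsilon^{M/(M+\kappa)}.$$
The real spread factors of [15] therefore attain the exponent of Theorem 1(a). To get the stated constant, take $\varsigma_j=e^{2\pi\mathrm i j/(MN)}$, for which $\alpha_j=1/M$. In both cases the $MN^d$ points form a set closed under conjugation. This proves Theorem 1(a).

### 3.2. Transforms Along Rays

For the target $\mathcal S$ we combine univariate FFTs with interpolation between directions. The interpolation device is that of Griewank, Utke and Walther [9].

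Take the $Q_D$ directions $\omega=a/D$ with $|a|=D$. The form
$$\prod_{i=1}^d\ \prod_{0\le s<a_i}\big(Dz_i-s(z_1+\dots+z_d)\big)$$
has degree $D$ and vanishes in all of these directions except $a/D$. Hence values in these directions determine a form of degree $D$. They also determine a form of degree $j<D$, as one sees on multiplying it by $z_1^{D-j}$. Each coefficient of such a form is thus a linear combination of its values, with weights of absolute sum at most some $B=B(d,D)$.

Let $f^{[j]}$ be the part of $f$ of degree $j$, and let $\zeta=e^{2\pi\mathrm i/L}$. For $j\le D<L$,
$$\frac1L\sum_{s=0}^{L-1}(\xi\zeta^s)^{-j}f(\xi\zeta^s\omega)=\sum_{l\ge0}\xi^{lL}f^{[j+lL]}(\omega).$$
Every $|f^{[i]}(\omega)|$ is at most $1$. With inexact data, the left side therefore gives $f^{[j]}(\omega)$ to within
$$\frac{\xi^L}{1-\xi^L}+\varepsilon\xi^{-D}.$$
For $\xi^L=\frac12\varepsilon^{L/(L+D)}$ this is at most $3\varepsilon^{L/(L+D)}$. The directions are real, so the cost is at most $LQ_D$. This proves the upper bound of Theorem 2, with $C_4=3B$.

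Other directions give a polynomial bound on $B$. Choose $Q_D$ points of the unit torus that maximize the modulus of the interpolation determinant for forms of degree $D$ (Fekete points). By Cramer's rule their Lagrange forms are bounded by $1$ on the torus, and so have coefficients of modulus at most $1$. Then $B\le Q_D$. There are still $LQ_D$ evaluations, although counting conjugates may double the cost.

## 4. Lower Bounds

### 4.1. Linear Rules

The first step is a version of the classical duality of optimal recovery [11]. It is proved in Appendix A.

**Lemma 3.** *Suppose that $\mathcal E(n,\varepsilon;\mathcal T)<\eta$. Then there are points $z_1,\dots,z_n\in\mathbb C^d$ with $0<\|z_j\|<1$, and rules $\mathcal L_t(g)=\sum_jc_{tj}g(z_j)$, such that for every $t\in\mathcal T$,*
$$\sum_m\frac{|\mathcal L_t(z^m)-\delta_{mt}|}{2Q_{|m|}}+\varepsilon\sum_j|c_{tj}|<\eta.\tag{2}$$

### 4.2. Matrix Inequality

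Let $\mathcal A$ be an index set of size $V$, and let $h\ge1$ be an integer. Let $p_a,q_a$, for $a\in\mathcal A$, be non-negative integers. Put $\Pi=\sum_a(p_a+q_a)$, and let $J\ge1$ be an upper bound for all the sums $p_a+q_b$.

We call numbers $\pi_1\ge\dots\ge\pi_V>0$ *admissible slopes* if they sum to $\Pi$ and
$$\sum_{i=1}^s\big(p_{a_i}+q_{b_i}-h\,\mathbf 1\{a_i\ne b_i\}\big)\le\pi_1+\dots+\pi_s\tag{3}$$
whenever $a_1,\dots,a_s$ are distinct and $b_1,\dots,b_s$ are distinct. For such slopes, set
$$\lambda=\frac{\big(\sum_i\sqrt{\pi_i}\big)^2}{V\,(nh+\Pi)}.\tag{4}$$
The Cauchy–Schwarz inequality shows that $0<\lambda<1$.

**Proposition 4.** *For $j=1,\dots,n$, let $u_j,v_j\in\mathbb C^{\mathcal A}$ and $0<|y_j|\le\frac12$. Suppose that*
$$|u_{ja}v_{jb}|\le\Gamma_j\,|y_j|^{(p_a+q_b)/h}\quad\text{for all }j,a,b,\qquad\sum_j\Gamma_j\le\Gamma.\tag{5}$$
*Suppose also that the matrix*
$$T(x)=\sum_{j=1}^n\frac{u_jv_j^{\mathsf T}}{1-y_jx^h}-I$$
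*satisfies $\|T(x)\|\le\delta$ on $|x|=1$, where $0<\delta\le\frac12$. Then, for any admissible slopes,*
$$\Gamma^{1-\lambda}\,\delta^{\lambda}\ge\frac1{22JV}.$$

The proof is in Appendix B. Its strategy is as follows. We multiply entry $(a,b)$ of $T$ by $x^{p_a+q_b}$. By (5), the resulting matrix differs from a matrix polynomial by a term of order $\Gamma$, except near its poles. The determinant of that polynomial has a known leading term, which forces the singular values to rise above the level $\Gamma$ as $|x|$ grows. They start below $\delta$, and Jensen's formula shows that so steep a rise requires many poles. Each singular value is followed separately, and this is what allows the poles to lie on many scales.

### 4.3. Reduction to One Variable

Let $\mathcal A\subset\mathbb N_0^d$ be a finite set such that
$$a-b\notin h\,\mathbb N_0^d\quad\text{for distinct }a,b\in\mathcal A.\tag{6}$$
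Assign to each $a\in\mathcal A$ a target $t(a)\in\mathcal T$ with $t(a)\ge a$ coordinatewise. Put $p_a=|t(a)-a|$ and $q_a=|a|$, and define
$$H=2d\sqrt{2n},\qquad S=\sum_{l\ge0}2^{1-l}Q_{J+hl}.$$

**Proposition 5.** *For any admissible slopes, with $\lambda$ given by (4),*
$$\mathcal E(n,\varepsilon;\mathcal T)\ge\frac{\varepsilon^{1-\lambda}}{22\,J\,V^2\,S\,H^{J/h}}.$$

*Proof.* Take $\eta>\mathcal E(n,\varepsilon;\mathcal T)$, and the points and rules of Lemma 3. As in the Bézout argument of [14], we use a form that vanishes at none of the points. Here we also need a lower bound on its modulus.

Let $Y$ be a linear combination of the $h$-th powers of the $d$ coordinates. Choose its coefficients independently and uniformly in the disc of radius $1/(2d)$. Fix $j$, and condition on all coefficients except the one belonging to a largest coordinate of $z_j$. Then $Y(z_j)$ is uniform on a disc of radius $\|z_j\|^h/(2d)$. Hence $|Y(z_j)|<\|z_j\|^h/H$ has probability at most $1/(2n)$. We may therefore fix $Y$ so that the numbers $y_j=Y(z_j)$ satisfy
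$$\|z_j\|^h/H\le|y_j|\le\tfrac12\qquad\text{for all }j.$$

Set $u_{ja}=c_{t(a),j}\,z_j^{\,t(a)-a}$ and $v_{jb}=z_j^{\,b}$. By (2), condition (5) holds with
$$\Gamma_j=H^{J/h}\max_a|c_{t(a),j}|,\qquad\Gamma=VH^{J/h}\eta/\varepsilon .$$

For $|x|=1$,
$$T_{ab}(x)=\sum_{l\ge0}x^{hl}\,\mathcal L_{t(a)}\big(z^{t(a)-a+b}\,Y^l\big)-\delta_{ab}.$$
By (6), the coefficient of $z^{t(a)}$ in $z^{t(a)-a+b}Y^l$ is $\delta_{ab}\delta_{l0}$. This polynomial has degree at most $J+hl$, and its coefficients have absolute sum at most $2^{-l}$. Hence (2) gives $|T_{ab}(x)|\le S\eta$, and we may take $\delta=VS\eta$.

If $\delta\le\frac12$, Proposition 4 gives
$$\frac1{22JV}\le\Gamma^{1-\lambda}\delta^\lambda\le VSH^{J/h}\,\eta\,\varepsilon^{\lambda-1}.$$
If $\delta>\frac12$, then $\eta>1/(2VS)$, which also exceeds the asserted bound. Letting $\eta$ decrease to $\mathcal E(n,\varepsilon;\mathcal T)$ completes the proof. ∎

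### 4.4. Equal Slopes

*Lower bound in Theorem 2.* Take $h=1$, $\mathcal A=\{a:|a|=D\}$ and $t(a)=a$. Condition (6) holds because all members of $\mathcal A$ have the same degree. Every $p_a+q_b$ equals $D$, so the slopes $\pi_i=D$ are admissible. With $V=Q_D$, formula (4) gives
$$\lambda=\frac{DQ_D}{n+DQ_D},$$
and Proposition 5 applies. ∎

*Proof of Theorem 1(c).* Take $h=1$, $\mathcal A=\{a:|a|=N-1\}$ and $t(a)=k$. For $d\le2$ we have $V=N^{d-1}$. Every $p_a+q_b$ equals $|k|=\kappa N$, so the slopes $\pi_i=\kappa N$ are admissible. Proposition 5 applies with
$$\lambda=\frac{\kappa N^d}{n+\kappa N^d}=\frac{\kappa}{M+\kappa}.\qquad∎$$

### 4.5. Unequal Slopes

For $d\ge3$, the multi-indices of a single degree in $\mathcal B$ are too few, and we use the whole array.

*Proof of Theorem 1(b).* Take $h=N$, $\mathcal A=\mathcal B$ and $t(a)=k$. Then $V=N^d$, $\Pi=V|k|$, and we may take $J=2|k|$. Condition (6) holds because the coordinates of $a-b$ lie strictly between $-N$ and $N$. Define
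$$x_a=2|a|-|k|,\qquad\hat x_a=\operatorname{sign}(x_a)\,(|x_a|-N)^+ .$$
We have $p_a+q_b=|k|+\frac12(x_b-x_a)$ and $|x_a-\hat x_a|\le N$. Hence, for all $a$ and $b$,
$$p_a+q_b-N\,\mathbf 1\{a\ne b\}\le|k|+\tfrac12(\hat x_b-\hat x_a).$$

The reflection $a\mapsto k-a$ changes the sign of $\hat x_a$. For $s$ distinct indices, each of $\sum_i\hat x_{b_i}$ and $-\sum_i\hat x_{a_i}$ is therefore at most the sum of the $s$ largest values of $\hat x$. The numbers $|k|+\hat x_a$ are positive and sum to $\Pi$. Arranged in decreasing order, they are thus admissible slopes.

Let $a$ be uniform on $\mathcal B$, and put $X=\hat x_a/|k|$. Formula (4) becomes
$$\lambda=\big(\mathbb E\sqrt{1+X}\big)^2\,\frac{\kappa}{M+\kappa}.$$
Appendix C shows that the first factor is at least $\vartheta$.

It remains to bound the constant in Proposition 5. We have $J\le2dN$ and $H^{J/h}\le(8d^2n)^d$. Also $Q_j\le(j+1)^{d-1}$, so $S=O_d(N^{d-1})$. The denominator is therefore $O_d(n^dN^{3d})$. ∎

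## 5. Consequences for the Priority Queue

**Two and three levels.** For $K=2$ we have $Q_D=1$, and the exponent in Theorem 2 is $n/(n+D)$. The balance between aliasing and round-off found in [15] for one FFT is thus the best possible for any algorithm. For $K=3$, Theorem 1 shows that the mixture has the optimal exponent on the full array.

**Number of contours.** The choice $M=4$ in [15] is designed to retain twelve of fifteen digits. By Theorem 1(b), retaining four fifths of the digits on the full array requires
$$n\ge(5\vartheta-1)\kappa N^d\ge3.85\,\kappa N^d.$$
The mixture achieves this fraction with $M=\lceil4\kappa\rceil$. The number of points per array entry must therefore grow linearly with $K$, whatever the algorithm.

The largest example in [15] has $K=7$ and $N=16$, so that $\kappa=5.625$. Four suitably scaled contours give the exponent $0.415\ldots$, and no algorithm of equal cost reaches $0.434$. The exponent $4/5$ needs more than $21.6N^d$ points, and $23N^d$ suffice. These figures concern the worst case at the far corner of the array, and do not conflict with the accuracy observed in the tests of [15].

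**Bounded total queue length.** Take $N=D+1$ and $L=MN$. By (1), the mixture attains the exponent $L/(L+D)$ on $\mathcal S$ at cost $L(D+1)^{d-1}$. It can do no better: its points have only $L$ distinct first coordinates, and Theorem 2 with $d=1$ applies to functions of that coordinate alone.

By Theorem 2, the least cost at which this exponent can be attained is exactly $LQ_D$. The ratio of the two costs is
$$\frac{(D+1)^{d-1}}{Q_D}\longrightarrow(K-2)!\qquad(D\to\infty).$$
For $K=7$ and $D=15$ it is $16^5/15504$, or about $68$. This comparison counts sample points and excludes the arithmetic of the interpolation step.

## 6. Conclusions

Among deterministic black-box methods of equal cost, the asymptotic digit loss of the FFT mixture on the full array can be reduced by at most three per cent. The possible relative reduction tends to zero as $K\to\infty$, and it is zero for $K\le3$. When the total queue length is bounded, transforms along rays attain the optimal exponent and save a factor that approaches $(K-2)!$.

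We have not closed the remaining gap in Theorem 1 for $K\ge4$. The theorems concern exponents, and the constants in the lower bounds are too small to give useful figures in double precision for large arrays. Finally, the bounds apply to methods that use only values of the PGF. They do not restrict methods that exploit its explicit algebraic form.

## Appendix A. Reduction to Linear Rules

We prove Lemma 3. Take an algorithm of cost at most $n$ whose error is at most $\eta'<\eta$. Run it on the exact values of the function $f^\circ\in\mathcal F$ with coefficients $f^\circ_m=1/(2Q_{|m|})$. Let $\{z_j\}$ consist of the queried points and their conjugates.

On polynomials $g$ with real coefficients, define the norm
$$\|g\|_*=\max\Big\{\max_m2Q_{|m|}|g_m|,\ \ \varepsilon^{-1}\max_j|g(z_j)|\Big\}.$$
If $\|g\|_*\le1$, then both $f^\circ+g$ and $f^\circ-g$ lie in $\mathcal F$, and the answers already given are admissible for both. The algorithm produces the same output for the two functions, so $|g_t|\le\eta'$ for each $t\in\mathcal T$.

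The norm embeds the polynomials isometrically in the real Banach space $c_0\oplus\mathbb C^{\{z_j\}}$, with the maximum norm. By the Hahn–Banach theorem, for each $t$ there are real $\beta_m$ and complex $c'_j$ such that
$$g_t=\sum_m2Q_{|m|}\beta_mg_m+\operatorname{Re}\sum_jc'_jg(z_j),\qquad\sum_m|\beta_m|+\varepsilon\sum_j|c'_j|\le\eta'.$$

For $g$ with real coefficients,
$$\operatorname{Re}\big(c'_jg(z_j)\big)=\tfrac12c'_j\,g(z_j)+\tfrac12\overline{c'_j}\,g(\bar z_j).$$
The point set is closed under conjugation. The second term in the representation of $g_t$ is therefore a rule $\mathcal L_t(g)$ on the same points, with $\sum_j|c_{tj}|\le\sum_j|c'_j|$. Taking $g=z^m$ gives
$$\delta_{mt}-\mathcal L_t(z^m)=2Q_{|m|}\beta_m,$$
and (2) follows.

If there are fewer than $n$ points, add points with zero weights. The series in (2) converges locally uniformly in the points, so it depends continuously on them. A point at the origin can therefore be moved slightly without violating the finitely many strict inequalities. ∎

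## Appendix B. Proof of the Matrix Inequality

### B.1. Convexity

For a $V\times V$ matrix $Z$ and real $\beta$, put
$$\phi(Z,\beta)=\sum_i\big(\log\sigma_i(Z)-\beta\big)^+=\max_{0\le s\le V}\big(\log\|\wedge^sZ\|-s\beta\big).$$
Here $\wedge^sZ$ is the matrix of minors of order $s$, whose norm is $\sigma_1\cdots\sigma_s$, and $\wedge^0Z=1$. We write $\langle\cdot\rangle_w$ for the mean over the circle $|x|=e^w$.

Let $Z(x)$ be a rational matrix. Let $\psi\ne0$ be a polynomial whose product with every minor of $Z$ is a polynomial. Then
$$(w,\beta)\mapsto\big\langle\phi(Z,\beta)+\log|\psi|\big\rangle_w\quad\text{is finite and convex on }\mathbb R^2.\tag{7}$$

To see this, note that
$$\max_s\big(\log\|\psi(x)\wedge^sZ(x)\|-s\operatorname{Re}\zeta\big)$$
is plurisubharmonic in $(x,\zeta)\in\mathbb C^2$. Substitute $x=e^{\omega+\mathrm i\theta}$ and average over $\theta$. The result is plurisubharmonic in $(\omega,\zeta)$ and depends only on their real parts, so it is convex. It is finite because the term $s=0$ bounds it below by $\langle\log|\psi|\rangle_w$.

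For the rest of the proof, set
$$E(x)=\operatorname{diag}(x^{p_a})\,T(x)\operatorname{diag}(x^{q_b}),\qquad A=4JV\Gamma,\qquad\Lambda=\log(A/\delta).$$
On the unit circle, $\|E\|\le\delta$, and (5) gives $1-\delta\le\|T+I\|\le2V\Gamma$. Hence $\delta\le\frac12\le2V\Gamma$, and $\Lambda>0$. Define
$$\nu_i(w)=\big\langle\mathbf 1\{\sigma_i(E)>A\}\big\rangle_w,\qquad\rho_i=\int_0^\infty\big(1-\nu_i(w)\big)\,dw .$$
Thus $\rho_i$ measures the range of log-radii over which the $i$-th singular value is at most $A$. We shall prove
$$\Lambda\sum_i\int_0^\infty\frac{\nu_i(w)}{w^2}\,dw\le nh+\Pi\tag{8}$$
and
$$\sum_i\pi_i\rho_i\le V\log(2eA).\tag{9}$$

### B.2. Counting Poles

Inequality (8) is a matrix counterpart of Gonchar's bound [8] on the growth of a scalar rational function between two sets.

Let $\psi(x)=\prod_j(1-y_jx^h)$. Each $u_jv_j^{\mathsf T}$ has rank at most one, so every minor of $T$ is affine in each of the $n$ quantities $1/(1-y_jx^h)$ separately. Its product with $\psi$ is therefore a polynomial of degree at most $nh$. For minors of $E$, the corresponding degree is at most $nh+\Pi$.

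Let $\Phi(w,\beta)$ be the convex function (7) for $Z=E$, and put $g(w)=\Phi(w,\log A)$. By Jensen's formula, $\langle\log|\psi|\rangle_w\ge0$, with equality at $w=0$. Consequently
$$\Phi(0,\log\delta)=0,\qquad g\ge0,\qquad\limsup_{w\to\infty}g(w)/w\le nh+\Pi .$$

Take $w>0$ at which $g$ is differentiable, and a subgradient $(g'(w),\gamma)$ of $\Phi$ at $(w,\log A)$. By dominated convergence, the right derivative of $\Phi$ in $\beta$ at this point is $-\sum_i\nu_i(w)$. Hence $\gamma\le-\sum_i\nu_i(w)$. The subgradient inequality at $(0,\log\delta)$ now reads
$$0\ge g(w)-wg'(w)-\Lambda\gamma\ge g(w)-wg'(w)+\Lambda\sum_i\nu_i(w).$$
Thus
$$\Big(\frac gw\Big)'\ge\frac{\Lambda}{w^2}\sum_i\nu_i(w)$$
for almost every $w>0$. The function $g/w$ is non-negative and locally absolutely continuous. Integrating over $[w_0,w_1]$, and letting $w_0\to0$ and $w_1\to\infty$, proves (8).

### B.3. Polynomial Part

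Write $\tau_j=y_jx^h$. For each pair $(a,b)$, let $\varpi=p_a+q_b$ and $l_0=\lfloor\varpi/h\rfloor$, and define
$$W_{ab}(x)=x^\varpi\Big(\delta_{ab}+\sum_ju_{ja}v_{jb}\sum_{l=1}^{l_0}\tau_j^{-l}\Big).$$
These entries are polynomials. A diagonal entry is monic of degree $\varpi$. Any other entry is zero or has degree at most $\varpi-h$. Hence $\det W$ is monic of degree $\Pi$. By (3), every minor of $W$ of order $s$ has degree at most $\Pi_s=\pi_1+\dots+\pi_s$.

The remainder $R=E+W$ has entries
$$R_{ab}(x)=\sum_ju_{ja}v_{jb}\,x^\varpi\,\frac{\tau_j^{-l_0}}{1-\tau_j}.$$
By (5), $|u_{ja}v_{jb}x^\varpi|\le\Gamma_j|\tau_j|^{\varpi/h}$. Since $0\le\varpi/h-l_0<1$, we obtain
$$\|R(x)\|\le2V\Gamma+V\sum_j\Gamma_j\,\chi(\tau_j),\qquad\chi(\tau)=\Big(\frac{\max\{1,|\tau|\}}{|1-\tau|}-2\Big)^+.\tag{10}$$
On $|x|=1$ all the $\chi(\tau_j)$ vanish, so there $\|W\|\le2V\Gamma+\delta\le A$.

Define
$$U(w)=\big\langle\phi(W,\log2A)\big\rangle_w,\qquad\tilde\nu_i(w)=\big\langle\mathbf 1\{\sigma_i(W)>2A\}\big\rangle_w .$$
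The function $U$ is convex by (7), and $U(0)=0$. Taking $s=V$ in the definition of $\phi$, and applying Jensen's formula to the monic polynomial $\det W$, gives
$$U(w)\ge\Pi w-V\log2A.\tag{11}$$

To bound $U'$ from above, fix $w_0<w$ and consider
$$\Psi(x)=\max_s\Big(\log\|\wedge^sW(x)\|-s\log2A-\Pi_s\big(\log|x|-w_0\big)\Big).$$
This function is subharmonic for $x\ne0$, and the degree bounds make it bounded above near infinity. Its circular means are convex in the log-radius and bounded above at $+\infty$. They are therefore non-increasing.

At log-radius $w_0$ the mean is $U(w_0)$. On the circle of log-radius $w$, choose $s$ at each point to be the number of singular values of $W$ that exceed $2A$. This gives
$$U(w_0)\ge\langle\Psi\rangle_w\ge U(w)-(w-w_0)\sum_i\pi_i\tilde\nu_i(w).$$
Letting $w_0\uparrow w$ shows that $U'\le\sum_i\pi_i\tilde\nu_i$ almost everywhere. Together with (11) and $\sum_i\pi_i=\Pi$, this yields, for every $w>0$,
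$$\sum_i\pi_i\int_0^w(1-\tilde\nu_i)\le\Pi w-U(w)\le V\log2A.\tag{12}$$

### B.4. Neighbourhoods of the Poles

We measure sets of points $x=e^{w+\mathrm i\theta}$ by $dw\,d\theta/2\pi$, and use the same measure in the $\tau$-plane.

For $|\tau|\le1$, the function $\chi$ vanishes unless $|1-\tau|<\frac12$. On that disc the measure has density at most $2/\pi$ with respect to area. The integral of $\chi$ over $|\tau|\le1$ is thus at most
$$\frac2\pi\int_0^{1/2}\Big(\frac1s-2\Big)2\pi s\,ds=1.$$
Since $\chi(1/\tau)=\chi(\tau)$, its integral over the whole plane is at most $2$. After a change of variable, the integral of $\chi(y_jx^h)$ with respect to $x$ is at most $2/h\le2$.

By (10) and Markov's inequality, the set on which $\|R\|>A$ has measure at most
$$\frac{2V\Gamma}{A-2V\Gamma}\le\frac1J .$$
Outside this set, $\sigma_i(W)>2A$ implies $\sigma_i(E)>A$, because $|\sigma_i(E)-\sigma_i(W)|\le\|R\|$. Therefore
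$$\rho_i\le\int_0^\infty(1-\tilde\nu_i)\,dw+\frac1J .$$
Since $\Pi\le VJ$, inequality (12) now gives (9). In particular, every $\rho_i$ is finite.

### B.5. Completion of the Proof

For any $\rho>0$,
$$\int_0^\infty\frac{\nu_i(w)}{w^2}\,dw\ge\int_0^\infty\frac{1-(1-\nu_i(w))}{\max\{w,\rho\}^2}\,dw\ge\frac2\rho-\frac{\rho_i}{\rho^2}.$$
The left side is finite by (8), so $\rho_i>0$. Choosing $\rho=\rho_i$ bounds it below by $1/\rho_i$. By (8), (9) and the Cauchy–Schwarz inequality,
$$\Big(\sum_i\sqrt{\pi_i}\Big)^2\le\Big(\sum_i\pi_i\rho_i\Big)\Big(\sum_i\frac1{\rho_i}\Big)\le\frac{V(nh+\Pi)\log(2eA)}{\Lambda}.$$
In terms of (4), this says $\lambda\log(A/\delta)\le\log(2eA)$, or $A^{1-\lambda}\delta^\lambda\ge1/(2e)$. Substituting $A=4JV\Gamma$ and using $8e<22$ proves Proposition 4. ∎

## Appendix C. Dispersion of the Slopes

We show that $(\mathbb E\sqrt{1+X})^2\ge\max\{0.97,\,1-0.6/d\}$ for the variable $X$ of Section 4.5.

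For $|u|\le1$, the binomial series gives
$$\tfrac12\big(\sqrt{1+u}+\sqrt{1-u}\big)=1-\sum_{j\ge1}b_ju^{2j},\qquad b_j>0,\qquad\sum_jb_j=1-2^{-1/2}<0.3 .$$
The variable $X$ is symmetric and $|X|\le1$. Hence
$$\big(\mathbb E\sqrt{1+X}\big)^2\ge(1-0.3\,\mathbb EX^2)^2\ge1-0.6\,\mathbb EX^2.\tag{13}$$

The variable $x_a$ is the sum of the $d$ independent symmetric terms $2a_i-(N-1)$. Each has variance $(N^2-1)/3$. Each has fourth moment $(N^2-1)(3N^2-7)/15$, which is at most three times the squared variance. It follows that
$$\mathbb Ex_a^2=\frac{d(N^2-1)}3,\qquad\mathbb Ex_a^4\le\frac{d^2(N^2-1)^2}3 .$$

Recall that $|k|=d(N-1)$ and $N\ge2$. From $|\hat x_a|\le|x_a|$ we get
$$\mathbb EX^2\le\frac{N+1}{3d(N-1)}\le\frac1d .$$
From $(|x_a|-2N)^2\ge0$ we get $|\hat x_a|\le x_a^2/(4N)$, and hence
$$\mathbb EX^2\le\frac{(N+1)^2}{48N^2}\le\frac3{64}<0.05 .$$
Substituting these two bounds in (13) gives the claim. ∎
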